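\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times,float}
\usepackage[margin=1in]{geometry}
\newfloat{algorithm}{tbp}{lop}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\noindent{\it Proof:}\ }{\hfill\rule{3mm}{3mm}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\wh}{\widehat}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}
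\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\title{\Large\bf A CUR Factorization with Lipschitz Stable Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The columns and rows in a CUR factorization are meant to be interpreted, yet a
small change in the matrix, or in its computed singular vectors, can replace all
of them. We show that no deterministic selection rule avoids such jumps, and
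that a fixed random seed removes them at no cost in the order of accuracy.
Given $k$ orthonormal vectors in $\R^m$, our rule selects at most $(1+\eps)k$
indices on average and has error constant $O(\sqrt{m/k})$ with probability one.
The expected fraction of indices that change under a perturbation is bounded by
a multiple of the angle between the two subspaces. The constants depend only on
$\eps$, and the orders of both bounds are optimal. The same method gives a
relative error CUR factorization of optimal size whose indices are Lipschitz in
the matrix itself, with no assumption on gaps between singular values. It also
gives a Lipschitz version of the Batson--Spielman--Srivastava sparsification
theorem.
\end{abstract}

\section{Introduction}

This paper constructs CUR factorizations in which the choice of columns and rows
is a Lipschitz function of the data. For $\bA\in\R^{m\times n}$ we write
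$\bC=\bA(:,\bq)$, $\bR=\bA(\bp,:)$ and $\bU=\bC^\dagger\bA\bR^\dagger$.
Sorensen and Embree~\cite{SE} obtain $\bp$ and $\bq$ by applying the Discrete
Empirical Interpolation Method (DEIM) to the leading $k$ left and right singular
vectors $\bV$ and $\bW$. They prove that
$\|\bA-\bC\bU\bR\|\le(\eta_p+\eta_q)\sigma_{k+1}$, where
$\eta_p=\|\bV(\bp,:)^\dagger\|$ and $\eta_q=\|\bW(\bq,:)^\dagger\|$.

Our selection rule takes the same input, together with a random seed that is
drawn once and then reused. If it returns $\bp$ for $\bV$ and $\wh\bp$ for
$\wh\bV$, then
\begin{equation}\label{eq:main}
 \E|\bp|\le(1+\eps)k,\qquad
 \eta_p\le C_\eps\sqrt{m/k},\qquad
 \E|\bp\sd\wh\bp|\le C_\eps\,k\,\theta .
\end{equation}
Here $\theta$ is the root mean square of the principal angles between
$\Ran(\bV)$ and $\Ran(\wh\bV)$, so it is at most the largest angle. The bound on
$\eta_p$ holds with probability one, and $C_\eps$ depends only on $\eps$.

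Singular subspaces are themselves sensitive when the singular values have no
gap, so we also give a version that acts on $\bA$ directly. It selects on average
at most $s=O(k/\eps)$ rows, and as many columns, and it satisfies
\begin{equation}\label{eq:main2}
 \|\bA-\bC\bU\bR\|_F^2\le(1+\eps)\|\bA-\bA_k\|_F^2,\qquad
 \frac{\E|\bp\sd\wh\bp|}{s}\le 26\,\frac{\|\bA-\wh\bA\|_F}{\|\bA-\bA_k\|_F},
\end{equation}
with the same bound for $\bq$. Thus a perturbation that is small compared with the
part of $\bA$ being discarded affects only a small fraction of the index budget.

In these formulas $\|\cdot\|$ is the 2-norm, $\dagger$ marks the pseudoinverse,
and $\bA_k$ is a best rank-$k$ approximation. We treat $\bp$ as a set, with
cardinality $|\bp|$ and symmetric difference $\sd$. The symbol $\preceq$ denotes
the semidefinite order, and $\be_i$ is the $i$th coordinate vector.

Stability of the indices matters because they are often the result of the
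computation: the examples in~\cite{SE} list the selected words and genes by
name. Those experiments also count how many indices change when the singular
vectors are inexact. With a crude randomized SVD, 20 of the 30 row indices are
replaced, although the approximation error moves by only about ten percent.
A simple example shows that accurate singular vectors do not rule this out. Let
\[
 \bV(\phi)=\begin{bmatrix}\cos\phi\;\bI\\ \sin\phi\;\bI\end{bmatrix}\in\R^{2k\times k}.
\]
As $\phi$ passes through $\pi/4$, DEIM exchanges the first $k$ rows for the last
$k$. Suppose instead that we draw uniform numbers $u_j\in[0,1]$ in advance, and
take row $j$ if $u_j<\cos^2\phi$ and row $k+j$ otherwise. Then the indices change
one at a time. The difficulty for general $\bV$ is that the choices interact, so
that one changed index can alter all later ones.

Earlier methods supply parts of~(\ref{eq:main}) and~(\ref{eq:main2}). Independent
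sampling by leverage scores or ridge leverage scores~\cite{CMM,MD} is stable if
the random numbers are reused. In general it needs of order $k\log k$ samples even
to reach rank $k$. The barrier method of Batson, Spielman, and
Srivastava~\cite{BSS} removes the logarithm by making each choice depend on the
previous ones. It underlies the subset selection bounds in~\cite{AB,BDM} and the
optimal size CUR factorization of Boutsidis and Woodruff~\cite{BW}, none of which
controls the change in the indices. Studies of CUR and DEIM under
perturbation~\cite{HH,PDG,TC} concern the quality of the approximation, and
consistent low rank approximation~\cite{WZ} limits the movement of a subspace
along a data stream. Our notion of stability, Lipschitz continuity under shared
randomness, follows Kumabe and Yoshida~\cite{KY}. We know of no published
Lipschitz bound independent of the dimensions for a rule that uses $O(k)$ indices.

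Several ingredients of the algorithm are borrowed. The two barriers come
from~\cite{BSS}, and the use of a different matrix for each comes from~\cite{BDM}.
Random sampling from barrier resolvents is due to Lee and Sun~\cite{LS}, and
Chkifa and Dolbeault~\cite{CD} used it to reach minimal oversampling. Driving two
processes by one planar Poisson process is a standard coupling~\cite{BM}. The new
step is to weight each sample in a way that is continuous in the sampling rate
and gives a mean contribution \emph{independent} of that rate. An error in the
rates then produces only noise of mean zero. We show that the moving barriers
damp this noise faster than it is created.

Section~\ref{sec:stab} shows that a seed is necessary and establishes lower
bounds. The algorithm is described in Section~\ref{sec:alg}, and its stability is
proved in Section~\ref{sec:lip}. Section~\ref{sec:cur} derives~(\ref{eq:main}),
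(\ref{eq:main2}) and the sparsification theorem. It closes with a weaker, square
root bound for a rule that selects exactly $k$ indices.

\section{Stable Index Selection}\label{sec:stab}

We allow $\bp$ and $\bq$ to have more than $k$ elements. The error analysis
of~\cite[\S4]{SE} carries over to this case, and to inexact singular vectors.

\begin{lemma}\label{lem:err}
Let $\bV\in\R^{m\times k}$ and $\bW\in\R^{n\times k}$ have orthonormal columns, and
suppose $\bV(\bp,:)$ and $\bW(\bq,:)$ have rank $k$. Then
\[
 \|\bA-\bC\bU\bR\|\le\eta_p\|(\bI-\bV\bV^T)\bA\|+\eta_q\|\bA(\bI-\bW\bW^T)\|.
\]
\end{lemma}
\begin{proof}
The matrix $\cP=\bV\,\bV(\bp,:)^\dagger\,\bI(\bp,:)$ is a projector onto $\Ran(\bV)$,
so $\|\bI-\cP\|\le\|\cP\|=\eta_p$; see~\cite{Szy}. The rows of $\cP\bA$ lie in the
row space of $\bR$. Hence
\[
 \|\bA(\bI-\bR^\dagger\bR)\|\le\|(\bI-\cP)\bA\|
 =\|(\bI-\cP)(\bI-\bV\bV^T)\bA\|\le\eta_p\|(\bI-\bV\bV^T)\bA\|.
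\]
Treat the columns in the same way, and use
\begin{equation}\label{eq:split}
 \bA-\bC\bU\bR=(\bI-\bC\bC^\dagger)\bA+\bC\bC^\dagger\bA(\bI-\bR^\dagger\bR)
\end{equation}
to combine the two bounds.
\end{proof}

A rule with any finite error constant must select rows of rank $k$ from a matrix
of rank $k$. This requirement alone forces a deterministic rule to jump. The proof
is a fixed point argument of the kind used to study replicability in~\cite{CMY}.

\begin{theorem}\label{thm:det}
Suppose that to every $\bA\in\R^{m\times k}$ of rank $k$ a rule assigns a set
$\bp(\bA)$ of at most $s$ rows that have rank $k$. Let $g=\lfloor m/k\rfloor$.
Then there is a matrix of rank $k$, every neighborhood of which contains matrices
$\bA$ and $\wh\bA$ with
\[
 |\bp(\wh\bA)\setminus\bp(\bA)|\ge k-s/g .
\]
In particular, if $s=k$ and $m\ge k(k+1)$, the two selections are disjoint.
\end{theorem}
\begin{proof}
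Fix $k$ disjoint groups of $g$ rows. Let $\cK$ be the set of nonnegative matrices
whose $j$th column is supported on group $j$ and sums to one. This polytope is a
product of simplices, and all its members have rank $k$. For $\bA\in\cK$ and each
$j$, the rank condition provides some $i_j\in\bp(\bA)$ with $\bA(i_j,j)>0$. The
vertex $\bY(\bA)=[\be_{i_1},\ldots,\be_{i_k}]$ belongs to every face of $\cK$ that
contains $\bA$.

Triangulate $\cK$, and interpolate $\bY$ linearly between the vertices of the
triangulation. This gives a continuous map that sends each face of $\cK$ into
itself. Such a map is onto, by a standard consequence of Brouwer's theorem. The
center of $\cK$, whose nonzero entries all equal $1/g$, is therefore a convex
combination of the values of $\bY$ at the vertices of one small simplex.

Let $\bA$ be one of these vertices. The entries of the center in the rows
$\bp(\bA)$ sum to at most $s/g$. The same must be true of $\bY(\wh\bA)$ for some
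vertex $\wh\bA$ of that simplex. So at most $s/g$ of the $k$ indices defining
$\bY(\wh\bA)$ lie in $\bp(\bA)$. Now refine the triangulation and take a limit
point of the resulting pairs.
\end{proof}

The theorem covers DEIM, pivoted QR, maximal volume selection, and the
deterministic barrier method. We therefore turn to the following class of rules.

\begin{definition}
A \emph{seeded rule} computes an index set from its input and a random seed. Its
sensitivity on two inputs is $\E|\bp\sd\wh\bp|$, where both sets are computed from
the same seed and the inputs are independent of that seed.
\end{definition}

The two computations share nothing but the seed. One could use exact singular
vectors and the other an incremental or randomized SVD.

\medskip
\noindent{\bf Two Limiting Examples:}
No seeded rule improves the orders in~(\ref{eq:main}). First, suppose every row
of $\bV$ has squared norm $k/m$. Then
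$k\,\eta_p^{-2}\le\|\bV(\bp,:)\|_F^2=|\bp|k/m$, so $\eta_p\ge\sqrt{m/|\bp|}$.

Second, take disjoint index sets $J_1,\ldots,J_g$ of size $k$, and let $\cH_j$ be
the coordinate subspace for $J_j$. Consider a rule with $\eta_p<\infty$ almost
surely and $\E|\bp|\le gk/2$. It has $J_j\subseteq\bp(\cH_j)$ for every $j$, while
$\E|\bp(\cH_1)\cap J_j|\le k/2$ for some $j\ne1$. Rotate $\cH_1$ to this $\cH_j$ in
$N$ steps, each with all principal angles equal to $\theta=\pi/(2N)$. By the
triangle inequality, some step has $\E|\bp\sd\wh\bp|\ge k/(2N)=k\theta/\pi$.

\section{The Selection Algorithm}\label{sec:alg}

The input consists of a number $\lambda>0$ and two matrices $\bV_+$ and $\bV_-$
with $m$ rows each, where $\|\bV_+\|\le1$. We write their $i$th rows as column
vectors $\bv_i^\pm$. The algorithm builds a nonnegative diagonal matrix $\bD$ of
weights in continuous time $t\in[0,t_*]$. Throughout, it keeps the two barrier
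matrices
\begin{equation}\label{eq:B}
 \bB_\pm=\bI\pm\bV_\pm^T\big(\bD-b_\pm(t)\bI\big)\bV_\pm
\end{equation}
positive definite. This bounds $\bV_+^T\bD\bV_+$ from below and $\bV_-^T\bD\bV_-$
from above.

The functions $b_\pm$ are fixed in advance by a \emph{schedule}, which is made up
of phases. Put $L=340$. A phase has a height $h>0$, and is of one of two types:
\[
 \text{slow:}\quad h\le\frac1{16L},\quad \mu_+=4Lh^2;
 \qquad\qquad
 \text{fast:}\quad h\ge1,\quad \mu_+=\int_0^1\frac{h^2x^2}{1+hx}\,dx .
\]
In either case $0\le\mu_+\le4Lh^2$, and we set
\[
 a=\max\{1,2h\},\qquad \mu_-=4Lah^2,\qquad c_\pm=\frac h2\mp\mu_\pm,\qquad
 b_\pm(t)=\int_0^t c_\pm .
\]
Thus $c_+\ge h/4$ in a slow phase, and $c_+=1-\log(1+h)/h$ in a fast one. A
schedule consists of one slow phase, possibly preceded by one fast phase. The fast
phase must end with $b_+=1-\delta$ for some $\delta>0$. Its only purpose is to
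bring the number of indices down from $O(k)$ to $(1+\eps)k$.

The seed is a family $\Pi_1,\ldots,\Pi_m$ of independent Poisson point processes
of unit intensity on $[0,\infty)^2$. Row $i$ has a \emph{score} $\ell_i$ and a
\emph{weight profile} $w_i$, defined by
\begin{equation}\label{eq:score}
 \bX_\pm=\bB_\pm^{-1},\quad f_i^\pm=(\bv_i^\pm)^T\bX_\pm\bv_i^\pm,\quad
 \ell_i=\lambda+f_i^++af_i^-,\quad
 w_i(u)=\frac h{\ell_i}\max\Big\{1-\frac u{\ell_i},\,0\Big\}.
\end{equation}
The procedure is given in Algorithm~\ref{alg:select}. Row $i$ is sampled at rate
$\ell_i$, and a point that is barely accepted carries almost no weight. Moreover,
\begin{equation}\label{eq:mean}
 \int_0^\infty w_i(u)\,du=\frac h2\qquad\text{whatever the value of }\ell_i .
\end{equation}

\begin{algorithm}[t]
\begin{center}
\fbox{\begin{minipage}{12.5cm}
\begin{tabbing}
{\bf Output:}\quad\=\qquad\=\qquad\=\kill
{\bf Input:}\> $\bV_+$, $\bV_-$, $\lambda$, a schedule on $[0,t_*]$, and the seed $\Pi_1,\ldots,\Pi_m$\\[3pt]
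{\bf Output:}\> weights $\bD$ and an index set $\bp$\\[6pt]
\> $\bD=\mathbf{0}$\\
\> {\bf as} $t$ increases from $0$ to $t_*$\\
\>\> {\bf if} some $\Pi_i$ has a point $(t,u)$ with $u<\ell_i$\\
\>\>\> $\bD(i,i)=\bD(i,i)+w_i(u)$\qquad (scores taken just before time $t$)\\
\>\> {\bf end}\\
\> {\bf end}\\
\> $\bp=\{i:\bD(i,i)>0\}$
\end{tabbing}
\end{minipage}}
\end{center}
\vspace*{-7pt}
\caption{Seeded barrier selection.}\label{alg:select}
\end{algorithm}

To describe one update, fix a row $i$ and a sign $\chi=\pm1$, and drop both from
the notation. An accepted point changes $\bB$ to $\bB+\chi w\bv\bv^T$. Hence it
changes $\bX$ to
\begin{equation}\label{eq:SM}
 \bX-\chi\,\omega\,\bX\bv\bv^T\bX,\qquad\text{where}\quad
 \omega=\frac w{1+\chi wf}=w-\chi w\gamma,\quad \gamma=\frac{wf}{1+\chi wf}.
\end{equation}
We always have $wf\le h$, and $wf\le h/a\le1/2$ when $\chi=-1$. So the update
preserves positive definiteness, it at most doubles $\bX$, and $0\le\gamma\le2h$.

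Integrals with no variable shown are over $u\in[0,\infty)$. Define
\begin{equation}\label{eq:nu}
 \nu=\chi\Big(\int\omega-c\Big)=\mu-\int w\gamma.
 \qquad\text{Then}\qquad \max\{0,\mu-h^2\}\le\nu\le\mu .
\end{equation}
Indeed, $0\le\int w\gamma\le h^2$ by~(\ref{eq:mean}). This proves the claim except
for $\nu\ge0$ when $\chi=+1$ in a fast phase. In that case, $f\le\ell$ and the
substitution $x=1-u/\ell$ give $\int w\gamma\le\mu_+$.

The \emph{drift} of a function $F(t,\bD)$ is
\[
 \partial_tF+\sum_i\int\big[F(t,\bD+w_i(u)\be_i\be_i^T)-F(t,\bD)\big].
\]
By the compensation formula for Poisson processes, the expected change in $F$ up
to a bounded stopping time is the expected time integral of its drift, provided
the terms are integrable.

\begin{lemma}\label{lem:exist}
With probability one, Algorithm~\ref{alg:select} reaches $t_*$ after finitely many
updates, and $\bB_\pm$ remain positive definite. Furthermore,
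$\E\bX_\pm(t)\preceq\bI$ for every $t$, and
\begin{equation}\label{eq:size}
 \E|\bp|\le\E\int_0^{t_*}\sum_i\ell_i\,dt
 \le t_*\big(\lambda m+\|\bV_+\|_F^2+a_{\max}\|\bV_-\|_F^2\big),
\end{equation}
where $a_{\max}$ is the largest value of $a$ in the schedule.
\end{lemma}
\begin{proof}
Let $\zeta_N$ be the first time at which $\tr\bX_++\tr\bX_-\ge N$. Before that time
the scores are bounded, so only finitely many seed points are relevant and the
algorithm is well defined. Between updates,
$d\bX/dt=\chi c\sum_i\bX\bv_i\bv_i^T\bX$. By~(\ref{eq:SM}) and~(\ref{eq:nu}), the
drift of $\bX$ is
\[
 -\sum_i\nu_i\,\bX\bv_i\bv_i^T\bX\preceq\mathbf0 .
\]
Hence $\E\bX_\pm(\min\{t,\zeta_N\})\preceq\bI$. Markov's inequality shows that the
probability of $\zeta_N\le t_*$ is $O(1/N)$. Almost surely, then, $\zeta_N>t_*$ for
some $N$, which proves the first claim. Fatou's lemma gives
$\E\bX_\pm(t)\preceq\bI$. Finally, the middle term of~(\ref{eq:size}) is the
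expected number of updates, and $\E f_i^\pm\le\|\bv_i^\pm\|^2$.
\end{proof}

No discretization of time is needed to run the algorithm. In the absence of
updates, every score stays within a factor of two of its present value for a time
$1/(2c_-\sum_i\ell_i)$ within a phase. One can therefore advance in steps of this
length, inspect in time order the seed points below twice the present scores, and
start a new step after each update. A full step adds at least $1/(4c_-)$ to the
integral in~(\ref{eq:size}). For a fixed schedule, the expected numbers of steps
and of inspected points are thus of the order of the bound~(\ref{eq:size}).

\section{Stability Properties}\label{sec:lip}

Run the algorithm on two inputs $\bV_\pm$ and $\wh\bV_\pm$ of matching dimensions,
with the same $\lambda$, schedule and seed. Hats mark the quantities of the second
run, and drifts now refer to the pair of runs. We measure the distance between the
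runs by
\[
 \Phi=\Phi_++\Phi_-,\qquad
 \Phi_\pm=\tr\big(\bX_\pm\wh\bB_\pm+\wh\bX_\pm\bB_\pm-2\bI\big).
\]
This is the symmetrized log-determinant divergence. It vanishes at $t=0$, and it
is nonnegative because $x+1/x\ge2$ for each eigenvalue $x$ of $\bX_\pm\wh\bB_\pm$.

Again fix a row and a sign. Put $\bZ=\bX-\wh\bX$ and $\bd=\wh\bv-\bv$, and define
\[
 \Gamma=\bv^T\bZ\wh\bB\bZ\bv,\qquad
 \wh\Gamma=\wh\bv^T\bZ\bB\bZ\wh\bv,\qquad
 E=\bd^T(\bX+\wh\bX)\bd,\qquad Q=\Gamma+\wh\Gamma+E .
\]
Here $E$ measures the difference between the inputs at this row, while $\Gamma$
and $\wh\Gamma$ measure the difference between the states. For every vector $\by$,
the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
 (\bv^T\bZ\by)^2\le\Gamma\;\by^T\wh\bX\by,\qquad
 (\wh\bv^T\bZ\by)^2\le\wh\Gamma\;\by^T\bX\by .
\end{equation}
The following quantities combine the two signs for row $i$:
\begin{gather*}
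 \cQ_i=Q^++aQ^-,\qquad \cE_i=E^++aE^-,\\
 \bar\ell=\max\{\ell,\wh\ell\},\qquad
 \rho=\frac{|f^+-\wh f^+|+a|f^--\wh f^-|}{\bar\ell}\le2,\qquad
 r=\rho\,\bar\ell^{1/2}.
\end{gather*}
The first lemma compares the scores and the weight profiles of the two runs.

\begin{lemma}\label{lem:compare}
For each row and each sign, the following hold.
\begin{enumerate}
\item[\rm(i)] $|\ell-\wh\ell|\le r\,\bar\ell^{1/2}$ and $r^2\le6\cQ_i$.
\item[\rm(ii)] $\int|w-\wh w|\le h\rho$, and $|\gamma-\wh\gamma|\le12h\rho$ for all $u$.
\item[\rm(iii)] The integrals $\int w\gamma$, $\int w\wh\gamma$, $\int\wh w\gamma$ and
$\int\wh w\wh\gamma$ lie in $[0,h^2]$, and any two of them differ by at most $8h^2\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
The definition of $\rho$ gives $|\ell-\wh\ell|\le\rho\bar\ell$. Next,
\[
 f-\wh f=\bv^T\bZ\wh\bv-\bv^T\bX\bd-\wh\bv^T\wh\bX\bd .
\]
Applying the Cauchy--Schwarz inequality to each term, we get
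$(f-\wh f)^2\le3Q\max\{f,\wh f\}$. This maximum is at most $\bar\ell$ for the plus
sign and $\bar\ell/a$ for the minus sign. Hence $r\le(3Q^+)^{1/2}+(3aQ^-)^{1/2}$,
which proves~(i).

For~(ii), suppose by symmetry that $\ell\ge\wh\ell$, so that
$1-\wh\ell/\ell\le\rho$. Then $w\ge(\wh\ell/\ell)\wh w$, and the positive part of
$\wh w-w$ has integral at most $h\rho/2$. By~(\ref{eq:mean}) the negative part has
the same integral. Now write
\[
 wf=h\cdot\max\{1-u/\ell,0\}\cdot(f/\ell).
\]
The last two factors lie in $[0,1]$. Between the runs, the first changes by at most
$1-\wh\ell/\ell\le\rho$. The second changes by at most
$|f-\wh f|/\ell+1-\wh\ell/\ell\le2\rho$. So $|wf-\wh w\wh f|\le3h\rho$. The function
$x/(1+\chi x)$ has slope at most $4$ on the range of values of $wf$, and~(ii)
follows.

Part~(iii) follows from~(ii), (\ref{eq:mean}) and $0\le\gamma,\wh\gamma\le2h$, since
$(h/2)(12h\rho)+(2h)(h\rho)=8h^2\rho$.
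\end{proof}

The next lemma is the main estimate. In a slow phase it needs no bound on
$\bX_\pm$, so it remains valid however close either run comes to a barrier.

\begin{lemma}\label{lem:drift}
The drift of $\Phi$ is at most
\begin{align*}
 &Lh^2\sum_i(10\,\cE_i-\cQ_i)&&\text{in a slow phase},\\
 &Lh^2\sum_i(12\,\cE_i-\cQ_i)+\frac{4Lh^2}{\delta}\,\Phi&&\text{in a fast phase}.
\end{align*}
\end{lemma}
\begin{proof}
We first find the contribution of one row to the drift of $\Phi_\chi$. Put
\[
 z=\bv^T\bZ\bv,\qquad \wh z=\wh\bv^T\bZ\wh\bv,\qquad
 \xi=\bv^T\bX\bd,\qquad \wh\xi=\wh\bv^T\wh\bX\bd .
\]
Since $\bX\wh\bB\bX=\bZ\wh\bB\bZ+\bX+\bZ$ and
$\wh\bX\bB\wh\bX=\bZ\bB\bZ+\wh\bX-\bZ$, we have
\begin{align*}
 \bv^T\bX\wh\bB\bX\bv&=\Gamma+f+z,&
 \wh\bv^T\bX\wh\bv&=\wh f+\wh z,&
 \bv^T\bX\wh\bv&=f+\xi,\\
 \wh\bv^T\wh\bX\bB\wh\bX\wh\bv&=\wh\Gamma+\wh f-\wh z,&
 \bv^T\wh\bX\bv&=f-z,&
 \bv^T\wh\bX\wh\bv&=\wh f-\wh\xi .
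\end{align*}
Between updates $d\bB/dt=-\chi c\sum_i\bv_i\bv_i^T$, and likewise for $\wh\bB$.
The share of this row in $\partial_t\Phi_\chi$ is therefore
\begin{equation}\label{eq:cont}
 \chi c\,\big[\Gamma+\wh\Gamma-2(\wh z-z)\big].
\end{equation}
A seed point at height $u$ updates both runs, possibly with weight zero.
By~(\ref{eq:SM}) it changes $\Phi_\chi$ by exactly
\begin{align*}
 &\chi\wh w(\wh f+\wh z)-\chi\omega(\Gamma+f+z)-\omega\wh w(f+\xi)^2\\
 &\qquad+\chi w(f-z)-\chi\wh\omega(\wh\Gamma+\wh f-\wh z)-\wh\omega w(\wh f-\wh\xi)^2 .
\end{align*}
Drop the nonpositive terms in $\xi^2$ and $\wh\xi^2$, and use $\omega f=\gamma$ and
$\chi(w-\omega)=w\gamma$. The change is then at most
\[
 \chi\big[-\omega\Gamma-\wh\omega\wh\Gamma+(\wh w+\wh\omega)\wh z-(w+\omega)z\big]
 +(w-\wh w)(\gamma f-\wh\gamma\wh f)+2(w\wh\gamma\wh\xi-\wh w\gamma\xi).
\]
Now integrate over $u$ and add~(\ref{eq:cont}). By~(\ref{eq:mean}), the numbers
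$\chi(\int w-c)$ and $\chi(\int\wh w-c)$ both equal $\mu$. Together
with~(\ref{eq:nu}), this bounds the contribution of the row by $I_1+I_2+I_3+I_4$,
where
\begin{align*}
 I_1&=-\nu\Gamma-\wh\nu\wh\Gamma+(\mu+\wh\nu)(\wh z-z),&
 I_2&=(\wh\nu-\nu)z,\\
 I_3&=\int(w-\wh w)(\gamma f-\wh\gamma\wh f),&
 I_4&=2\wh\xi\int w\wh\gamma-2\xi\int\wh w\gamma .
\end{align*}

We estimate these terms in turn. Since $\wh z-z=\bv^T\bZ\bd+\wh\bv^T\bZ\bd$,
inequality~(\ref{eq:CS}) gives
\[
 2|\wh z-z|\le2\big((\Gamma+\wh\Gamma)E\big)^{1/2}\le\tfrac12(\Gamma+\wh\Gamma)+2E .
\]
With~(\ref{eq:nu}), it follows that
\[
 I_1\le-(\mu-h^2)(\Gamma+\wh\Gamma)+\tfrac12\mu(\Gamma+\wh\Gamma)+2\mu E
 \le-\tfrac12\mu Q+\tfrac52\mu E+h^2Q .
\]
Next, $(\bv^T\wh\bX\bv)^{1/2}\le\bar\ell^{1/2}+E^{1/2}$, so~(\ref{eq:CS}) gives
$|z|\le\Gamma^{1/2}(\bar\ell^{1/2}+E^{1/2})$. Lemma~\ref{lem:compare}(iii) and
$\rho\le2$ then yield
\[
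 I_2\le8h^2\rho|z|\le8h^2\big(rQ^{1/2}+Q\big).
\]
Lemma~\ref{lem:compare}(ii) and $|f-\wh f|\le\rho\bar\ell$ give
$|\gamma f-\wh\gamma\wh f|\le14h\rho\bar\ell$, and hence
\[
 I_3\le14h^2r^2 .
\]
Finally, $|\xi|\le(\bar\ell E)^{1/2}$ and
$|\xi-\wh\xi|=|\bv^T\bZ\bd-\bd^T\wh\bX\bd|\le2Q$. By Lemma~\ref{lem:compare}(iii),
\[
 I_4\le2h^2|\xi-\wh\xi|+16h^2\rho|\xi|\le4h^2Q+16h^2rQ^{1/2}.
\]
Since $24rQ^{1/2}\le12r^2+12Q$, the four terms total at most
\[
 -\tfrac12\mu Q+\tfrac52\mu E+h^2(26r^2+25Q).
\]

Add these bounds for the two signs, and use $r^2\le6\cQ_i$ and
$52\cdot6+25\le L$. Row $i$ contributes to the drift of $\Phi$ at most
\begin{equation}\label{eq:row}
 -\tfrac12(\mu_+Q^++\mu_-Q^-)+\tfrac52(\mu_+E^++\mu_-E^-)+Lh^2\cQ_i .
\end{equation}
In a slow phase this equals $Lh^2(10\,\cE_i-\cQ_i)$, as required.

In a fast phase $0\le\mu_+\le4Lh^2$, so~(\ref{eq:row}) exceeds that expression by
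at most $2Lh^2Q^+$. During this phase $\bB_+\succeq(1-b_+)\bI\succeq\delta\bI$, and
likewise for $\wh\bB_+$. For the plus sign put $\bG=\wh\bB-\bB$. Then
$\bZ=\bX\bG\wh\bX=\wh\bX\bG\bX$ and $\Phi_+=\tr(\bX\bG\wh\bX\bG)$. As $\|\bV_+\|\le1$,
\[
 \sum_i\Gamma_i\le\tr(\bZ\wh\bB\bZ)=\tr(\bX\bG\wh\bX\bG\bX)\le\Phi_+/\delta .
\]
The same bound holds for $\sum_i\wh\Gamma_i$. Hence
$\sum_iQ_i^+\le2\Phi/\delta+\sum_i\cE_i$, which gives the second claim.
\end{proof}

Because $\Phi$ starts at zero and cannot become negative, the accumulated
$\cQ_i$ are controlled by the accumulated $\cE_i$. This yields the Lipschitz bound.

\begin{theorem}\label{thm:lip}
Let $s$ bound the right-hand side of~$(\ref{eq:size})$ for both inputs, and put
$\Delta^2=\|\bV_+-\wh\bV_+\|_F^2+\|\bV_--\wh\bV_-\|_F^2$. Then
\[
 \E|\bp\sd\wh\bp|\le M\sqrt{s\,t_*}\;\Delta .
\]
If the schedule has no fast phase, then $M=\sqrt{240}$. In general, $M$ depends
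only on $\delta$ and the two heights.
\end{theorem}
\begin{proof}
An index lies in $\bp\sd\wh\bp$ only if one of its seed points is accepted by
exactly one run. For row $i$ such points arrive at rate $|\ell_i-\wh\ell_i|$.
Use Lemma~\ref{lem:compare}(i), the Cauchy--Schwarz inequality, and
$\bar\ell_i\le\ell_i+\wh\ell_i$ to obtain
\begin{equation}\label{eq:flips}
 \E|\bp\sd\wh\bp|\le\E\int_0^{t_*}\sum_i r_i\,\bar\ell_i^{1/2}\,dt
 \le\Big(12s\;\E\int_0^{t_*}\sum_i\cQ_i\,dt\Big)^{1/2}.
\end{equation}
Lemma~\ref{lem:exist} gives $\E\sum_i\cE_i\le2a_{\max}\Delta^2$ at every time.

We apply the compensation formula up to the earliest of $t_*$, $\zeta_N$ and
$\wh\zeta_N$. Until then the inverses and scores are bounded, each weight is at
most $h/\lambda$, and the number of updates is dominated by a Poisson variable.
All terms are therefore integrable. If there is no fast phase,
Lemma~\ref{lem:drift} and $\Phi\ge0=\Phi(0)$ give, on letting $N\to\infty$,
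\[
 \E\int_0^{t_*}\sum_i\cQ_i\,dt\le10\,\E\int_0^{t_*}\sum_i\cE_i\,dt\le20\,t_*\Delta^2 .
\]
With~(\ref{eq:flips}) this gives $M=\sqrt{240}$.

Suppose now that there is a fast phase of height $h_0$. Its length $t_0$ is
determined by $h_0$ and $\delta$. Let $y(t)=\exp(-4Lh_0^2\min\{t,t_0\}/\delta)$.
In both phases the drift of $y\Phi$ is at most $Lh^2y\sum_i(12\,\cE_i-\cQ_i)$.
The same argument now gives
\[
 \E\int_0^{t_*}\sum_i\cQ_i\,dt
 \le24\,a_{\max}\,\frac{\max_t h^2y}{\min_t h^2y}\;t_*\Delta^2,
\]
and~(\ref{eq:flips}) completes the proof.
\end{proof}

\section{CUR Approximation Properties}\label{sec:cur}

It remains to choose the inputs and the schedule. We begin with the setting of
DEIM, in which only an orthonormal basis is given.

\begin{theorem}\label{thm:sub}
For each $0<\eps\le1$ there is a constant $C_\eps$ with the following property.
For all $m\ge k\ge1$ there is a seeded rule that assigns to each
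$\bV\in\R^{m\times k}$ with orthonormal columns a set $\bp$, depending on $\bV$ only
through $\Ran(\bV)$, such that
\[
 \E|\bp|\le(1+\eps)k\qquad\text{and}\qquad
 \eta_p\le C_\eps\sqrt{m/k}\quad\text{almost surely},
\]
with $\bV(\bp,:)$ of rank $k$. For two subspaces with principal angles
$\theta_1,\ldots,\theta_k$,
\[
 \E|\bp\sd\wh\bp|\le C_\eps\,k\,\theta,\qquad
 \theta=\Big(\frac1k\sum_j\theta_j^2\Big)^{1/2}.
\]
\end{theorem}
\begin{proof}
Choose $h_0\ge1$ so that $1-\log(1+h_0)/h_0\ge1/(1+\eps/8)$. Put $h_1=1/(16L)$ and
$\delta=\eps h_1/64$. Run a fast phase of height $h_0$ until $b_+=1-\delta$, which
takes time at most $1+\eps/8$. Follow it by a slow phase of height $h_1$ and length
$\eps/8$. In that phase $c_+=h_1/4$, so
\[
 b_+(t_*)=1+\delta,\qquad t_*\le1+\eps/4 .
\]
The whole schedule depends only on $\eps$. Take
\[
 \lambda=\frac{\eps k}{4m},\qquad \bV_+=\bV,\qquad
 \bV_-=\Big(\frac{\lambda}{2h_0}\Big)^{1/2}\bI\in\R^{m\times m}.
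\]
Since $a_{\max}=2h_0$, the bound~(\ref{eq:size}) is at most
$(1+\eps/4)(1+\eps/2)k\le(1+\eps)k$.

At time $t_*$, positive definiteness of $\bB_+$ and $\bB_-$ gives
\[
 \bV^T\bD\bV\succeq\delta\bI,\qquad
 \|\bD\|\le b_-(t_*)+\frac{2h_0}{\lambda}\le\Big(b_-(t_*)+\frac{8h_0}\eps\Big)\frac mk .
\]
As $\bV^T\bD\bV\preceq\|\bD\|\,\bV(\bp,:)^T\bV(\bp,:)$, the selected rows have rank
$k$ and $\eta_p^2\le\|\bD\|/\delta$.

Multiplying $\bV$ on the right by an orthogonal matrix leaves every score
unchanged, so $\bp$ depends only on the subspace. We may therefore take the columns
of $\bV$ and $\wh\bV$ to be principal vectors. Then
$\Delta^2=\sum_j4\sin^2(\theta_j/2)\le k\theta^2$, and Theorem~\ref{thm:lip} gives
the last claim.
\end{proof}

Apply this rule to the leading $k$ left and right singular vectors of $\bA$.
Lemma~\ref{lem:err} then gives, with probability one,
\[
 \|\bA-\bC\bU\bR\|\le C_\eps\big(\sqrt{m/k}+\sqrt{n/k}\,\big)\,\sigma_{k+1}.
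\]
For comparison, the error constants of DEIM can grow like $2^k$~\cite[\S4.1]{SE}.
Since $\bB_-$ is diagonal here, one evaluation of all the scores costs $O(mk^2)$.
For fixed $\eps$ the expected work is thus $O(mk^3)$, apart from generating the
seed.

With the same matrix in both barriers we obtain a two-sided approximation. The
existence of sparse weights with this accuracy is due to~\cite{BSS} when
$\bV^T\bV=\bI$, and to~\cite{CNW} in general. The new assertion is that their
support can be made Lipschitz, with a relative sensitivity that does not depend on
the accuracy.

\begin{theorem}\label{thm:bss}
Let $0<\eps\le1$, $\kappa>0$ and $s=192L\kappa/\eps^2$. There is a seeded rule that
assigns to each $\bV\in\R^{m\times n}$ with $\|\bV\|\le1$ and $\|\bV\|_F^2\le\kappa$
a nonnegative diagonal matrix $\bD$, with support $\bp$, such that
$\|\bV^T\bD\bV-\bV^T\bV\|\le\eps$ almost surely and $\E|\bp|\le s$. For any two such
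inputs,
\[
 \E|\bp\sd\wh\bp|\le13\,s\,\frac{\|\bV-\wh\bV\|_F}{\sqrt\kappa}.
\]
\end{theorem}
\begin{proof}
Take $\bV_+=\bV_-=\bV$ and $\lambda=\kappa/m$. Use one slow phase with
$h=\eps/(16L)$ and $t_*=1/(4Lh^2)=64L/\eps^2$. Then $b_\pm(t_*)=2/\eps\mp1$, and
the bound~(\ref{eq:size}) is at most $3\kappa t_*=s$. Positive definiteness of the
matrices~(\ref{eq:B}) gives
\[
 \pm\big(\bV^T\bD\bV-(2/\eps)\bV^T\bV\big)\succeq-\bI-\bV^T\bV\succeq-2\bI .
\]
Multiply the output $\bD$ by $\eps/2$ to obtain the stated accuracy.
Theorem~\ref{thm:lip} applies with $\Delta=\sqrt2\,\|\bV-\wh\bV\|_F$ and
$t_*=s/(3\kappa)$, and gives the constant $\sqrt{160}<13$.
\end{proof}

To remove all dependence on gaps, we replace the truncated SVD by the smooth
truncation that underlies ridge leverage scores~\cite{CMM}.

\begin{theorem}\label{thm:cur}
Let $0<\eps\le1$, $k\ge1$ and $s=2304Lk/\eps$. There is a seeded rule that assigns
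to each $\bA\in\R^{m\times n}$ of rank greater than $k$ index sets with
$\E|\bp|\le s$ and $\E|\bq|\le s$ such that, almost surely,
\[
 \|\bA-\bC\bU\bR\|^2\le\frac\eps k\,\|\bA-\bA_k\|_F^2,\qquad
 \|\bA-\bC\bU\bR\|_F^2\le(1+\eps)\,\|\bA-\bA_k\|_F^2 .
\]
For any two such matrices, $\E|\bp\sd\wh\bp|$ and $\E|\bq\sd\wh\bq|$ are each at
most $26\,s\,\beta$, where
\[
 \beta=\frac{\|\bA-\wh\bA\|_F}{\max\{\|\bA-\bA_k\|_F,\ \|\wh\bA-\wh\bA_k\|_F\}} .
\]
\end{theorem}
\begin{proof}
Put
\[
 \tau^2=\frac{\eps}{2k}\|\bA-\bA_k\|_F^2,\qquad
 \bV=g_\tau(\bA):=\bA(\bA^T\bA+\tau^2\bI)^{-1/2}.
\]
This applies the function $g_\tau(x)=x/\sqrt{x^2+\tau^2}$ to the singular values
of $\bA$. Hence $\|\bV\|\le1$ and $\|\bV\|_F^2\le k+2k/\eps\le\kappa:=3k/\eps$.
Apply Theorem~\ref{thm:bss} with accuracy $1/2$ to $\bV$ to select $\bp$, and to
$\bV^T=g_\tau(\bA^T)$ to select $\bq$. Its size bound is $768L\kappa=s$.

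The row weights satisfy
$\bA^T\bD\bA\succeq\bA^T\bA-\frac12(\bA^T\bA+\tau^2\bI)$. If $\bR\bx=\mathbf0$, then
$\bD\bA\bx=\mathbf0$, and so $\|\bA\bx\|\le\tau\|\bx\|$. With the same argument for
the columns, we have
\[
 \|\bA(\bI-\bR^\dagger\bR)\|\le\tau,\qquad\|(\bI-\bC\bC^\dagger)\bA\|\le\tau .
\]
The two terms in~(\ref{eq:split}) have orthogonal ranges, so
$\|\bA-\bC\bU\bR\|^2\le2\tau^2$. Two applications of Weyl's inequality give
\[
 \sigma_j(\bC\bU\bR)^2\ge\sigma_j(\bC\bC^\dagger\bA)^2-\tau^2\ge\sigma_j(\bA)^2-2\tau^2 .
\]
Summing over $j\le k$, we get
\[
 \|\bA-\bC\bU\bR\|_F^2=\|\bA\|_F^2-\|\bC\bU\bR\|_F^2\le\|\bA-\bA_k\|_F^2+2k\tau^2 .
\]
This proves both error bounds.

For stability, suppose by symmetry that $\tau\ge\wh\tau$. If symmetric matrices
$\bS$ and $\wh\bS$ have orthonormal eigenpairs $(\alpha_i,\bx_i)$ and
$(\wh\alpha_j,\wh\bx_j)$, then
\[
 \|g_\tau(\bS)-g_\tau(\wh\bS)\|_F^2
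 =\sum_{i,j}\big(g_\tau(\alpha_i)-g_\tau(\wh\alpha_j)\big)^2(\bx_i^T\wh\bx_j)^2
 \le\|\bS-\wh\bS\|_F^2/\tau^2 .
\]
Apply this to
$\bS=\left[\begin{smallmatrix}\mathbf0&\bA\\ \bA^T&\mathbf0\end{smallmatrix}\right]$
and its counterpart for $\wh\bA$. It gives
$\|g_\tau(\bA)-g_\tau(\wh\bA)\|_F\le\|\bA-\wh\bA\|_F/\tau\le\beta\sqrt\kappa$.

The distance to the set of matrices of rank at most $k$ is 1-Lipschitz, so
$1-\wh\tau/\tau\le\beta$. Since $(\wh\tau/\tau)g_{\wh\tau}\le g_\tau\le g_{\wh\tau}$
on $[0,\infty)$, it follows that
$\|g_\tau(\wh\bA)-g_{\wh\tau}(\wh\bA)\|_F\le\beta\|\wh\bV\|_F\le\beta\sqrt\kappa$.
Thus $\|\bV-\wh\bV\|_F\le2\beta\sqrt\kappa$, and Theorem~\ref{thm:bss} completes
the proof.
\end{proof}

A relative error CUR factorization needs of order $k/\eps$ columns and rows in the
worst case even when no stability is required~\cite{BW}, so the size is optimal.
The Frobenius norm in $\beta$ is also the norm in which the one-pass incremental
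QR algorithm of~\cite[\S5]{SE} controls its error. Taking $\wh\bA$ to be the
output of that algorithm converts its tolerance into a bound on the expected
number of indices that differ from those of an exact computation.

\subsection{Selecting exactly $k$ indices}

The Lipschitz constant in Theorem~\ref{thm:sub} grows as $\eps\to0$, and we have
not obtained a Lipschitz bound for exactly $k$ indices. A square root bound,
still independent of the dimensions, holds for a simpler rule with the same seed.

Start with $\cH=\Ran(\bV)$, and let $\bP$ denote the orthogonal projector onto the
current $\cH$. Accept a point $(t,u)$ of $\Pi_i$ if $u<\ell_i:=\bP(i,i)$. On
acceptance, add $i$ to $\bp$ and replace $\cH$ by $\cH\cap\be_i^\perp$. Continue
until $\cH=\{\mathbf0\}$. Each new index equals $i$ with probability
$\ell_i/\dim\cH$. This is the determinantal sampler of~\cite{HKPV}, also known as
adaptive randomized pivoting, for which $\E\eta_p^2\le1+k(m-k)$~\cite{CK}.

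\begin{theorem}\label{thm:exact}
For this rule $|\bp|=k$ and $\E|\bp\sd\wh\bp|\le7k\sqrt\theta$, with $\theta$ as in
Theorem~\ref{thm:sub}.
\end{theorem}
\begin{proof}
Call a seed point a \emph{disagreement} if exactly one of the runs accepts it.
Suppose first that the subspaces have only one nonzero principal angle, $\phi_0$.
We claim that the expected number of disagreements before time $t_*$ is at most
$6e^{t_*}\phi_0$.

Let $d=\dim\cH+\dim\wh\cH-2\dim(\cH\cap\wh\cH)$, which starts at $2$. A point
accepted by both runs does not increase $d$, and a disagreement increases it by at
most one. Disagreements occur at rate $\sum_i|\ell_i-\wh\ell_i|$. This is at most
the trace norm of $\bP-\wh\bP$, which is at most $d$.

Before the first disagreement, the two subspaces have a common dimension $j$ and
at most one nonzero angle $\phi$. The trace norm is then $2\sin\phi$. Let $\psi$
and $\wh\psi$ be the exterior products of orthonormal bases of the two subspaces,
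so that $|\langle\psi,\wh\psi\rangle|=\cos\phi$. The contraction $\iota_i\psi$ with
$\be_i$ has norm $\ell_i^{1/2}$ and represents $\cH\cap\be_i^\perp$. Also
$\sum_i\langle\iota_i\psi,\iota_i\wh\psi\rangle=j\langle\psi,\wh\psi\rangle$.
Let $\phi_i$ be the angle after both runs accept row $i$, and put
$\alpha_i=(\ell_i\wh\ell_i)^{1/2}$. Then
\[
 \sum_i\alpha_i\cos\phi_i\ge j\cos\phi,\qquad \sum_i\alpha_i\le j .
\]
The planar vector $\sum_i\alpha_i(\cos\phi_i,\sin\phi_i)$ has length at most $j$,
so $\sum_i\alpha_i\sin\phi_i\le j\sin\phi$. Consider the process that equals
$\sin\phi$ before the first disagreement and zero afterwards. Its drift is
\[
 \sum_i\min\{\ell_i,\wh\ell_i\}\sin\phi_i-\sum_i\max\{\ell_i,\wh\ell_i\}\sin\phi\le0 .
\]
The time of the first disagreement therefore has density at most $2\phi_0$.

If that time is $t$, then $d\le3$ just afterwards. Since the drift of $d$ is at
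most $d$, we have $\E d\le3e^{t'-t}$ at each later time $t'$. The expected number
of disagreements by time $t_*$, including the first, is then at most $3e^{t_*-t}$.
Integrating over $t$ proves the claim.

For general subspaces, rotate one pair of principal vectors at a time and use the
triangle inequality. The expected number of disagreements before $t_*$ is at most
$6e^{t_*}\sum_j\theta_j\le6e^{t_*}k\theta$. Each run accepts points at rate
$\dim\cH$, so on average it has $ke^{-t_*}$ indices left to select at time $t_*$.
Hence
\[
 \E|\bp\sd\wh\bp|\le6e^{t_*}k\theta+2ke^{-t_*}.
\]
If $0<\theta\le1/3$, take $e^{-t_*}=\sqrt{3\theta}$ to get $4\sqrt3\,k\sqrt\theta$.
For larger $\theta$ the trivial bound $2k$ suffices.
\end{proof}

\section{Conclusions}

Every deterministic rule that selects a small fraction of the rows can replace
nearly $k$ of its indices under an arbitrarily small perturbation. With a fixed
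seed, the expected fraction replaced can be made proportional to the perturbation,
uniformly in the dimensions and the rank. This is compatible with error constants
of optimal order at any oversampling ratio above one, with relative error CUR
factorizations of optimal size, and with sparsifiers of linear size.

The results concern exact arithmetic, and we report no computations. The accuracy
bounds of Theorems~\ref{thm:sub}--\ref{thm:cur} hold with probability one, whereas
the bounds on size and sensitivity hold in expectation. Our constants are far too
large to guide an implementation. In Theorem~\ref{thm:sub} the constant for
$\eta_p$ is polynomial in $1/\eps$, but the Lipschitz constant from our proof is
exponential in a power of $1/\eps$. We leave open whether a rule with exactly $k$
indices and polynomial error constants can have sensitivity $O(k\theta)$.

\end{document}
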